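\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\USC}{\mathrm{USC}}
\newcommand{\UIC}{\mathrm{UIC}}
\newcommand{\UDC}{\mathrm{UDC}}
\newcommand{\UBC}{\mathrm{UBC}}

\begin{document}
\sloppy

\title{Unique Decoding from Random Insertions and Deletions Beyond Half the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code of length $n$ and minimum Levenshtein distance $2d$ corrects any $d-1$ insertions or deletions. For a fixed alphabet and $d$ at most a small constant times $n$, we determine the order of the number of further random errors that the distance alone guarantees. If $b+1$ is at most a small constant times $d/\log(n/d)$, then every codeword is uniquely decodable from $d+b$ random insertions, except with probability $e^{-\Omega(d)}$. With a large constant in place of the small one, this fails for some codeword of some code. The same holds for random deletions, for codewords with linearly many runs.

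We also treat large distances and answer a question of Mazooji: every code of linear distance is uniquely decodable, with probability tending to one, from a constant number of extra random insertions. For the worst codeword this remains true down to distance of order $\log n$, and no further. Finally, codes of positive rate and distance at least $2\delta n$ have exponentially small average error on the deletion channel for some deletion probability greater than $\delta$.
\end{abstract}

\section{Introduction}

Codes for insertions and deletions are used in synchronization and in DNA storage, and are usually designed for minimum Levenshtein distance \cite{Lev}. A code of distance $2d$ corrects $d-1$ errors, while some pattern of $d$ errors produces a word consistent with two codewords. When the errors are random, one would like to know how much later such ambiguity becomes likely.

Mazooji \cite{Maz} formulated this problem for four channels that make exactly $t$ errors. The \textit{uniform $t$-insertion channel} $\UIC_t$ and the \textit{uniform $t$-deletion channel} $\UDC_t$ make uniformly random errors one after another. The \textit{uniform $t$-supersequence channel} $\USC_t$ and the \textit{uniform $t$-subsequence channel} $\UBC_t$ choose uniformly among the distinct possible outputs. That paper proves upper bounds on the probability of unique decoding. It asks whether this probability tends to one for every code with $d=\Theta(n)$ under $d+b$ insertions, with $b$ constant, and what happens when $d$ and $b$ are other functions of $n$.

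In this paper we show that the answer is yes, and we find the order of the largest possible $b$ when $d/n$ is below a constant. For a fixed alphabet, the worst codeword of the worst code first becomes ambiguous with probability above $1/2$ at
\[
t=d+\Theta\!\left(\frac{d}{\log(n/d)}\right),
\]
up to rounding. This holds for all four channels, provided that for deletions we consider only codewords with linearly many runs. For $d=\Theta(n)$ with $d/n$ bounded away from one, we obtain a linear margin for both insertion channels and, under the same condition on runs, for $\UDC_t$.

The closest earlier results that apply to every code of a given distance concern pairs of codewords or list decoding. Sala et al.\ \cite{Sala} bound the intersection of two insertion balls, which controls one competing codeword at a time. Following Wachter-Zeh \cite{WZ}, Hayashi and Yasunaga \cite{HY} prove a Johnson-type bound, which gives short lists for fewer than $d+d^2/(n-d)$ insertions and gives no gain for deletions alone; see also \cite{LTX}, \cite{Yang}. Our margin exceeds $d^2/(n-d)$ by an unbounded factor as $d/n\to0$. Banerjee et al.\ \cite{BCWY} estimate the average list size of VT-codes under two errors. For substitutions, the passage from list decoding or minimum distance to random errors is studied in \cite{PSW}, \cite{KH}. Our arguments for linear distance follow that general plan. The margin $d/\log(n/d)$ requires a different argument.

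Section II fixes notation. Section III gives the matching bounds for all four channels. Sections IV and V treat linear distance for insertions and deletions. Section VI lists what remains open, and Section VII concludes. The two longest proofs are in the appendix.

\section{Preliminaries}

The alphabet is $\F_q=\{0,\dots,q-1\}$ with $q\ge2$ fixed. We write $w[i]$ for the $i$th symbol of $w$, starting from $i=1$, and $r(w)$ for the number of runs in $w$. The Levenshtein distance $d_L$ counts insertions and deletions, so it is even for words of equal length. The set of supersequences of $c$ of length $|c|+t$ is $I_t(c)$.

Throughout, $C\subseteq\F_q^n$ is a code with $|C|\ge2$ and minimum distance $d_{\min}\ge2d$, where $d\ge1$. We put
\[
t=d+b,\qquad m=n/t,
\]
where $b\ge0$ is an integer.

When the type of error is fixed, $x\to y$ means that $y$ can be obtained from $x$ by errors of that type. In that case $d_L(x,y)$ is the difference of the lengths. If $x\to y_1\cdots y_h$, then $x$ splits as $x_1\cdots x_h$ with $x_j\to y_j$ for all $j$. By the triangle inequality, distinct codewords $c,c'$ satisfy
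\begin{equation}\label{eq:dist}
c\to y \text{ and } c'\to y \quad\Longrightarrow\quad d_L(c,y)\ge d .
\end{equation}

An output $y$ of $c$ is \textit{ambiguous} if $c'\to y$ for some codeword $c'\ne c$. As in \cite{Maz}, $f_K(c,C)$ is the probability that the output of the channel $K$ on input $c$ is not ambiguous. Its minimum over $c\in C$ is $W_K(C)$ and its average is $U_K(C)$.

Each channel is uniform on a set $\Omega$ of \textit{patterns}.
\begin{itemize}
\item For $\UIC_t$, a pattern assigns a word to each of the $n+1$ gaps of $c$, with total length $t$. Each pattern comes from $t!$ insertion histories.
\item For $\USC_t$, we also require that the word inserted before $c[i]$ avoids the symbol $c[i]$. This selects the leftmost embedding of $c$ in the output.
\item For $\UDC_t$, a pattern is a set of $t$ deleted positions.
\item For $\UBC_t$, we also require that the retained positions form the leftmost embedding of the output in $c$.
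\end{itemize}

A \textit{script} for $w$ deletes some symbols of $w$ and inserts words into its gaps. Each edit has one of $q+1$ \textit{types}: deletion, or insertion of a given symbol. It also has a \textit{location} $i\in\{0,\dots,|w|\}$, which stands for $w[i]$ and the gap after it, location $0$ being the first gap. The number of scripts with at most $s$ edits in $L$ given locations is at most
\begin{equation}\label{eq:scripts}
\binom{L+s}{s}(q+1)^s .
\end{equation}
Some script with $d_L(w,x)$ edits turns $w$ into $x$, and we call it \textit{optimal}. Applying any $s$ of its edits gives a word within distance $d_L(w,x)-s$ of $x$.

\section{General Bounds}

\subsection{Codewords in a Levenshtein Ball}

We begin with two bounds on the number of codewords that can compete with the transmitted one.

\begin{lemma}\label{lem:ball}
Let $1\le s\le d$ and $|w|<2n$. At most $d\,(18(q+1)n/d)^s$ codewords lie within distance $d-1+s$ of $w$.
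\end{lemma}

\begin{IEEEproof}
At most one codeword is within distance $d-1$ of any word. Split the locations of $w$ into at most $\lfloor d/s\rfloor$ intervals of at most $5sn/d$ locations each. Suppose $x\in C$ and $d\le d_L(w,x)\le d-1+s$. An optimal script for $x$ has $s$ edits in one interval. Applying them gives a word within distance $d-1$ of $x$, which determines $x$. By \eqref{eq:scripts}, each interval allows at most $(6e(q+1)n/d)^s$ choices of these edits.
\end{IEEEproof}

At linear distance the exponent can be made much smaller. The first case of the next proof is Johnson's argument \cite{Johnson}.

\begin{lemma}\label{lem:dense}
Fix $\delta>0$. For every sufficiently small $\alpha>0$ and all sufficiently large $n$, the following holds. If $d\ge\delta n$ and $|w|<3n$, then at most $e^{\alpha n/40}$ codewords lie within distance $d+\alpha n$ of $w$.
\end{lemma}

\begin{IEEEproof}
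Put $\delta'=\delta/(q+1)$ and fix an optimal script for each such codeword. With at most one exception, each script has at least $\delta'n$ edits of a single type. We count the codewords $x$ for which a given type has this property. Let $T_x$ be the multiset of locations of the edits of that type. If $T_x$ and $T_{x'}$ share $i$ elements, counted with multiplicity, then applying the shared edits gives a word within distance $d+\alpha n-i$ of both $x$ and $x'$. Hence $i\le\alpha n$ for $x\neq x'$.

Let $\sigma=\sqrt{6\alpha}$, and suppose that $L$ of the multisets have support of size at least $\sigma n$. The Cauchy--Schwarz inequality, applied to the number of these supports containing each location, gives
\[
\frac{(L\sigma n)^2}{3n}\le 3nL+\alpha nL^2 .
\]
Thus $L\le3/\alpha$.

Now suppose that the support of $T_x$ is smaller than $\sigma n$. Put $s=\lfloor\alpha n\rfloor+1\le\delta'n$ and $j=\lceil s\sigma/\delta'\rceil$. The $j$ most frequent locations carry at least $s$ elements of $T_x$, and any $s$ elements determine $x$. So the number of such $x$ is at most
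\[
\binom{3n}{j}\binom{s+j}{j}=\exp\big(O(\alpha^{3/2}\ln(1/\alpha)\,n)\big).
\]
Summing over the types proves the lemma for small $\alpha$.
\end{IEEEproof}

\subsection{The Guaranteed Margin}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there is $\kappa=\kappa(q,\rho)>0$ with the following property. Suppose that
\begin{equation}\label{eq:hyp}
d\le\kappa n \qquad\text{and}\qquad (b+1)\ln(n/d)\le\kappa d .
\end{equation}
Then $f_K(c,C)\ge1-e^{-\kappa d}$ for every $c\in C$ if $K\in\{\UIC_t,\USC_t\}$, and for every $c\in C$ with $r(c)\ge\rho n$ if $K\in\{\UDC_t,\UBC_t\}$.
\end{theorem}

The proof is in the appendix, and its idea is as follows. Undo $a\approx\epsilon t$ of the errors to obtain a word $w$. These errors can be put back in roughly $(m/\epsilon)^a$ ways. By Lemma \ref{lem:ball}, only about $m^{a+b+1}$ codewords are close enough to $w$ to compete. This leaves a gain of $\epsilon^{-a}$, which pays for $m^{b+1}$ under \eqref{eq:hyp}.

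The difficulty is that a single competitor can be consistent with $\binom{t+a}{a}$ of the placements \cite{ABGHK}, which would cancel the gain. We show that the errors left in $w$ ensure many short aperiodic substrings, whatever $c$ is. Either the competitor preserves nearly all of these, and its alignment with $w$ is nearly forced, or it alters many of them, and there are far fewer such competitors.

To show that \eqref{eq:hyp} has the right order, we count closed walks. A \textit{closed walk} from $c$ is a sequence of five scripts, possibly empty, which applied in turn lead from $c$ back to $c$. The next lemma is related to the triangle count of Alon et al.\ \cite[Lemma 7]{ABGHK}. We need a bound that is uniform in the number of edits and has no logarithmic factors. It is proved in the appendix.

\begin{lemma}\label{lem:walks}
There is $A_0=A_0(q)\ge1$ such that, for $1\le s\le n$ and uniformly random $c\in\F_q^n$, the expected number of closed walks from $c$ with at most $2s$ edits is at most $(A_0n/s)^s$.
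\end{lemma}

\begin{theorem}\label{thm:converse}
There is $A=A(q)>1$ with the following property. Let $t\le n/A$, and let $K$ be any of the four channels. At least half of all words $c\in\F_q^n$ satisfy $r(c)\ge n/4$ and belong to some code $C$ with $d_{\min}=2d$ and
\[
f_K(c,C)\le A^t\,(t/n)^{b+1}.
\]
\end{theorem}

\begin{IEEEproof}
Choose $c$ uniformly. For each pattern $\omega\in\Omega$, with output $y_\omega$, independently apply to $y_\omega$ a uniformly random script of $t$ errors of the opposite kind. There are at least $\binom nt\ge m^t$ such scripts. The result is a word $x_\omega\in\F_q^n$ with $x_\omega\to y_\omega$. Discard $\omega$ if $x_\omega$ is within distance $2d-2$ of $c$, or of $x_{\omega'}$ for some $\omega'\ne\omega$.

The first event gives a closed walk through $c,y_\omega,x_\omega,c$ with at most $2(t+d-1)$ edits. This walk specifies $\omega$ and one random script. The second gives a closed walk through $c,y_\omega,x_\omega,x_{\omega'},y_{\omega'},c$ with at most $2(2t+d-1)$ edits, which specifies $\omega$, $\omega'$ and two random scripts. By Lemma \ref{lem:walks}, the expected number of discarded patterns is at most
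\[
A_0^{3t}\big(m^{t+d-1}m^{-t}+m^{2t+d-1}m^{-2t}\big)=2A_0^{3t}m^{d-1}.
\]
So for at least $3/4$ of the words $c$, some choice of scripts discards at most $8A_0^{3t}m^{d-1}$ patterns. Since $n\ge A$ is large, at least $3/4$ of all words have $r(c)\ge n/4$. Fix $c$ with both properties.

For the insertion channels and $\UDC_t$ we have $|\Omega|\ge\binom nt$. For $\UBC_t$, deleting the last symbols of $t$ pairwise nonadjacent runs is a pattern. In all cases $|\Omega|\ge(m/8)^t$ for large $A$. Let $C$ consist of $c$ and the words $x_\omega$ with $\omega$ not discarded. Its distance is at least $2d$, and every pattern that was not discarded has an ambiguous output. Hence
\[
f_K(c,C)\le 8^{t+1}A_0^{3t}m^{d-1-t}\le A^tm^{-(b+1)} .
\]

Finally, add the words $0^n$ and $1^d0^{n-d}$, which are at distance exactly $2d$. An edit changes the number of runs by at most two, so both are at distance at least $n/8-1\ge4t$ from $c$. All other codewords are within distance $2t$ of $c$. Thus $d_{\min}=2d$, and $f_K(c,C)$ has not increased.
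\end{IEEEproof}

For one of the four families of channels, let $T(n,d)$ be the least $t$ for which some codeword of some code with $d_{\min}=2d$ has $f_K(c,C)<1/2$. For the deletion channels we allow only codewords with $r(c)\ge n/4$.

\begin{cor}\label{cor:margin}
There are $\kappa',A'>0$, depending only on $q$, such that for all four families and all $1\le d\le\kappa'n$,
\[
\frac{\kappa' d}{\ln(n/d)}-1\;\le\;T(n,d)-d\;\le\;\frac{A'd}{\ln(n/d)} .
\]
\end{cor}

\begin{IEEEproof}
We have $T(n,d)\ge d$ by \eqref{eq:dist}. Condition \eqref{eq:hyp} implies $\kappa d\ge1$ when $n/d\ge e$, so Theorem \ref{thm:main} gives the lower bound. For the upper bound take $A'=4\ln A+2$ and $b=\lfloor A'd/\ln(n/d)\rfloor$. If $\kappa'$ is small, then $t\le2d\le n/A$ and $\ln m\ge\frac12\ln(n/d)$. The bound in Theorem \ref{thm:converse} is then at most $e^{-d}$.
\end{IEEEproof}

\section{Bounds for Insertions}

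We now remove the restriction $d\le\kappa n$ for the insertion channels. For $\USC_t$ we compare $t$ insertions with a larger number of insertions. Put $n^*=n-t$ if $q=2$, and $n^*=n$ if $q\ge3$.

\begin{lemma}\label{lem:usc}
Let $d\ge\delta n$, and let $a\ge1$ be an integer with $b\le a\le\delta n^*/(8q)$. If no word of length $n+t+a$ has more than $L$ codewords as subsequences, then $W_{\USC_t}(C)\ge1-2^{-a}L$.
\end{lemma}

\begin{IEEEproof}
Let $h_j(\mathbf k)$ be the sum of all monomials of degree $j$ in the entries of $\mathbf k=(k_1,\dots,k_\ell)$. Comparing coefficients shows that $(j+1)h_{j+1}=\sum_{|\mu|=j}\mathbf k^\mu\sum_i(\mu_i+1)k_i$. So for $0\le k_i\le q$,
\begin{equation}\label{eq:h}
\Big(\sum_i k_i\Big)h_j\le(j+1)h_{j+1}\le q(j+\ell)h_j .
\end{equation}
We have $|I_u(c)|=h_u(q-1,\dots,q-1,q)$, with $n+1$ entries. For $u\ge d$ it follows that $|I_{u+1}(c)|\le(2q/\delta)|I_u(c)|$.

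Fix a codeword $c'\ne c$. Given a common supersequence $y$ of $c$ and $c'$, keep only the positions used by at least one of their leftmost embeddings. Call the result the \textit{core} of $y$. It has length $n+s$ with $s\ge d$, by \eqref{eq:dist}. Each word with a given core arises exactly once as follows: before each symbol of the core, insert a word made of symbols that neither embedding is waiting for, and append any word at the end. Thus $h_{u-s}(\mathbf k)$ words of $I_u(c)$ have this core, where $\mathbf k$ lists the sizes of the permitted alphabets.

Every $k_i$ is at least $q-2$, and $k_i=q-1$ at the $n-s$ positions used by both embeddings. Hence $\sum_ik_i\ge n^*$ when $s\le t$. By \eqref{eq:h}, for $t\le u<t+a$ the number of words with such a core grows by a factor of at least $n^*/(a+b)\ge4q/\delta$ when $u$ increases by one. Writing $p_{c'}(u)=|I_u(c)\cap I_u(c')|/|I_u(c)|$, we get $p_{c'}(t)\le2^{-a}p_{c'}(t+a)$. Now sum over $c'$ and use $\sum_{c'}p_{c'}(t+a)\le L$.
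\end{IEEEproof}

\begin{theorem}\label{thm:ins}
For every $\delta\in(0,1)$ there is $\eta>0$ such that, if $n$ is sufficiently large, $d\ge\delta n$ and $b\le\eta n$, then $W_K(C)\ge1-e^{-\eta n}$ in each of the following cases:
\begin{enumerate}
\item $K=\UIC_t$;
\item $K=\USC_t$, and either $q\ge3$ or $d\le(1-\delta)n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\alpha$ small, put $a=\lfloor\alpha n/3\rfloor$, and take $\eta$ much smaller than $\alpha$, so that $b\le a/4$. In the second case $n^*\ge\delta n/2$. Lemmas \ref{lem:dense} and \ref{lem:usc} then bound the probability of ambiguity by $2^{-a}e^{\alpha n/40}\le e^{-\eta n}$.

In the first case, condition on the word $w$ produced by the first $t-a$ insertions, and on the final positions of the last $a$ inserted symbols. These $a$ symbols are independent and uniform. Every codeword consistent with the output $y$ is within distance $t+a\le d+\alpha n$ of $w$. By Lemma \ref{lem:dense} there are at most $e^{\alpha n/40}$ candidates.

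Fix a candidate $c'\ne c$, and run its leftmost embedding in $y$ while revealing $y$ from left to right. Each of the $a$ symbols is skipped with conditional probability at least $1/2$. If the embedding succeeds, then removing the skipped ones leaves a common supersequence of $c$ and $c'$. By \eqref{eq:dist}, at most $b\le a/4$ were skipped. By Hoeffding's inequality this has probability at most $e^{-a/8}$. The union bound gives $e^{\alpha n/40-a/8}\le e^{-\eta n}$.
\end{IEEEproof}

Since $U_K\ge W_K$, the first part of the next corollary answers the question on linear distance in \cite[Section V]{Maz}. The second part shows how far the hypothesis can be weakened.

\begin{cor}\label{cor:question}
Let $K\in\{\UIC_{d+b},\USC_{d+b}\}$, and consider codes with $d_{\min}=2d$ as $n\to\infty$.
\begin{enumerate}
\item If $d=\Theta(n)$ and $b=o(\sqrt n)$, then $W_K(C)\to1$.
\item There are $a_1,a_2>0$, depending only on $q$, such that the following holds for every constant $b$. If $d\ge a_2(b+1)\ln n$, then $W_K(C)\to1$. If $d\le a_1(b+1)\ln n$, then there are codes with $W_K(C)\to0$.
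\end{enumerate}
\end{cor}

\begin{IEEEproof}
In the first part, Theorem \ref{thm:ins} leaves only the case $K=\USC_t$, $q=2$, $d>n/2$. Two words with the same majority symbol have a common subsequence of length at least $n/2$. So $C$ consists of two words with different majority symbols. Put $a=\lfloor(n-t)/32\rfloor$. If $a\ge b+n^{1/4}$, apply Lemma \ref{lem:usc} with $\delta=1/2$ and $L=2$.

Otherwise $n-d=o(\sqrt n)$. The codewords have no common subsequence longer than $n-d$, so one has at least $d$ zeros and the other at least $d$ ones. The weight of a common supersequence of length $n+t$ therefore takes at most $n+t-2d+1=o(\sqrt n)$ values. There are only $o(2^{n+t})$ such words, whereas $|I_t(c)|=\sum_{i\le t}\binom{n+t}{i}=(\frac12+o(1))2^{n+t}$.

In the second part take $a_2=1/\kappa$. Use Theorem \ref{thm:main} when $d\le\kappa n$, and the first part otherwise. With $a_1=1/(2\ln A)$, the bound in Theorem \ref{thm:converse} is at most $A^b(t/\sqrt n)^{b+1}$, which tends to zero.
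\end{IEEEproof}

The range $b=o(\sqrt n)$ cannot be enlarged in general. For the binary code $\{0^n,1^n\}$, the ambiguous outputs of $\USC_{n+b}$ are the words of weight between $n$ and $n+b$. They form a positive fraction of the outputs when $b$ has order $\sqrt n$.

\section{Bounds for Deletions}

For deletions some condition on the codeword is necessary. In the code $\{0^n,1^d0^{n-d}\}$, the word $0^n$ is always ambiguous after $d$ deletions. Linearly many runs suffice.

\begin{theorem}\label{thm:del}
For all $\delta,\rho\in(0,1)$ there is $\eta>0$ such that, if $n$ is sufficiently large, $\delta n\le d\le(1-\delta)n$ and $b\le\eta n$, then $f_{\UDC_t}(c,C)\ge1-e^{-\eta n}$ for every $c\in C$ with $r(c)\ge\rho n$.
\end{theorem}

\begin{IEEEproof}
Form disjoint windows of $q+1$ consecutive runs of $c$, and keep the $\Omega(n)$ windows of length at most $4(q+1)/\rho$. In each one, mark three positions that spell $xzx$ for some symbols $x\ne z$. Call a window \textit{thin} if exactly one of its symbols survives and this is the second or the third marked symbol.

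Under independent deletions with probability $t/n\in[\delta,1-\delta/2]$, the windows are thin independently, each with probability bounded below. Exactly $t$ deletions occur with probability at least $1/(n+1)$. By the Chernoff bound, there is $\alpha_1>0$ such that $\UDC_t$ produces at least $\alpha_1n$ thin windows, except with probability $e^{-\Omega(n)}$.

Take $\alpha\le\alpha_1$ small, put $a=\lfloor\alpha n/3\rfloor$, and take $\eta$ so small that $b\le a/4$. Condition on which windows are thin, and on the pattern outside the first $a$ thin windows. The survivors in these $a$ windows are independent fair choices. Let $w$ be the word obtained by retaining all three marked symbols in each of them. Then $w$ is fixed by the conditioning and is at distance $2a$ from the output $y$. Since $t+2a\le d+\alpha n$, Lemma \ref{lem:dense} leaves at most $e^{\alpha n/40}$ candidate codewords.

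Fix a candidate $c'\neq c$, and run the leftmost embedding of $y$ in $c'$ while revealing $y$ from left to right. On reaching one of the $a$ windows, inspect the unused suffix of $c'$. If an $x$ occurs there before any $z$, declare the choice of $z$ \textit{wasteful}. In every other case, including when the embedding has already failed, declare the choice of the last $x$ wasteful. The number of wasteful choices made is binomial with parameters $a$ and $1/2$.

If the embedding succeeds, then each wasteful choice skips, in $c'$, a copy of the preceding marked symbol. Adding all these symbols to $y$ gives a common subsequence of $c$ and $c'$. By \eqref{eq:dist}, at most $b$ choices were wasteful, which has probability at most $e^{-a/8}$. A union bound over the candidates finishes the proof.
\end{IEEEproof}

\begin{cor}\label{cor:rate}
For all $R,\delta>0$ there is $\eta>0$ such that, for sufficiently large $n$, every code with $|C|\ge q^{Rn}$ and $d_{\min}\ge2\delta n$ satisfies $U_{\UDC_t}(C)\ge1-e^{-\eta n}$ for all $t\le(\delta+\eta)n$. In particular, its average error probability is exponentially small when each symbol is deleted independently with probability $\delta+\eta/2$.
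\end{cor}

\begin{IEEEproof}
Put $d=\lceil\delta n\rceil$. For $t<d$ no output is ambiguous. Since $|C|>q$, two codewords share a most frequent symbol, so $d\le(1-1/q)n$. For small $\rho$, at most $q^{Rn/2}$ words have fewer than $\rho n$ runs. Apply Theorem \ref{thm:del} to all other codewords, with $\min(\delta,1/q)$ in place of $\delta$. The last statement follows from the Chernoff bound on the number of deletions.
\end{IEEEproof}

\section{Observations}

Adding codewords cannot increase $f_K(c,C)$. The codes of Theorem \ref{thm:converse} can therefore be enlarged to maximal codes of distance $2d$, so the obstruction is not confined to small codes.

Theorem \ref{thm:converse} concerns the worst codeword. We do not know whether the guaranteed margin for the average $U_K$ on the insertion channels is larger. The constants in Corollary \ref{cor:margin} do not match, and we have no bound for $\UBC_t$ when $d>\kappa n$. We also leave open the other question in \cite[Section V]{Maz}, on codes of maximum size and constant distance. Our results concern uniqueness of the consistent codeword and do not provide an efficient decoder.

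\section{Conclusion}

We showed that, for small $d/n$, minimum distance $2d$ protects every codeword against a number of further random insertions of order $d/\log(n/d)$, and that this order is optimal. The same is true of deletions for codewords with linearly many runs. For a constant number of extra insertions, distance of order $\log n$ is the threshold above which every codeword of every code is uniquely decodable with probability tending to one.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

For small $\kappa$, condition \eqref{eq:hyp} implies
\begin{equation}\label{eq:large}
t\le2d,\quad t\ge\frac1\kappa,\quad m\ge\frac1{2\kappa},\quad (b+1)\ln m\le\kappa t .
\end{equation}
We choose $\kappa$ last, so $t$ and $m$ may be assumed large in terms of every other constant. We first prove the theorem for a simplified channel, and then reduce the four channels to it.

\begin{lemma}\label{lem:mult}
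Suppose $H\not\to F$. At most $2^{d_L(H,F)}$ words $F'$ satisfy $F\to F'$, $d_L(F,F')=1$ and $H\to F'$.
\end{lemma}

\begin{IEEEproof}
Such a word is a shortest common supersequence of $F$ and $H$ in the case of insertions, and a longest common subsequence in the case of deletions. By \cite[Theorem 3]{ABGHK}, if two words exceed the length of their longest common subsequence by $i$ and $j$, then they have at most $\binom{i+j}{i}$ words of either kind. Here $i+j=d_L(H,F)$.
\end{IEEEproof}

Given a positive integer $P$, a \textit{marker} is a word of length $2P+1$ with no period in $\{1,\dots,P\}$. The second part of the next lemma is a weak form of the Fine--Wilf argument \cite{FW}.

\begin{lemma}\label{lem:marker}
Two occurrences of the same marker in a word end more than $P$ positions apart. If $|v|=2P$ and $x\ne z$ are symbols, then $vx$ or $vz$ is a marker.
\end{lemma}

\begin{IEEEproof}
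Two occurrences at offset $p\le P$ would give the period $p$. If $vx$ and $vz$ had periods $p,p'\le P$, then with $\ell=2P+1$ we would get $x=v[\ell-p]=v[\ell-p-p']=v[\ell-p']=z$.
\end{IEEEproof}

A \textit{$(\gamma,P)$-system} for $c$ consists of words $F_1,\dots,F_h$, called \textit{cells}, of which $J$ are \textit{active}. Each active cell $F_j$ has $M$ distinct \textit{variants}, each obtained from $F_j$ by one error. We require, for some integer $k$, that
\begin{itemize}
\item $c\to F_1\cdots F_h$, with $t-k$ errors;
\item each $F_j$ with $j<h$, and each of its variants, ends in a marker;
\item $h\le t$, $\;k\ge\gamma t$, $\;J-k\ge\gamma t$, and $\gamma m\le M\le m/\gamma$.
\end{itemize}
A \textit{configuration} \textit{switches} $k$ active cells, replacing each by one of its variants. Its output is the concatenation $y_1\cdots y_h$ of the resulting cells, which arises from $c$ by $t$ errors.

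\begin{lemma}\label{lem:core}
For every $\gamma\in(0,1)$ there are $P$ and $\epsilon>0$ such that, if \eqref{eq:hyp} holds with $\kappa$ sufficiently small, then at most a fraction $e^{-\epsilon t}$ of the configurations of any $(\gamma,P)$-system have an ambiguous output.
\end{lemma}

\begin{IEEEproof}
We write $\Lambda$ for constants that depend only on $q$ and $\gamma$, and in particular not on $\epsilon$. Take $\epsilon$ small, and put
\[
P=\lceil8/\epsilon\rceil,\quad g=\lfloor\epsilon t\rfloor,\quad a=10g,\quad s=a+b+1 .
\]
By \eqref{eq:large} we may assume that $g\ge\epsilon t/2$, $b<g$, $t\le2^a$, $a\le k/2$ and $s\le d$. Let $\beta$ be the fraction of ambiguous configurations.

\textit{Step 1: undoing errors.} For each ambiguous configuration, fix a codeword $c'\ne c$ and a splitting $c'=H_1\cdots H_h$ with $H_j\to y_j$ for all $j$. Call $(H_1,\dots,H_h)$ its \textit{witness}. The distances $d_L(H_j,y_j)$ sum to $t$, so at least $k/2$ switched cells satisfy $d_L(H_j,y_j)\le2/\gamma$. Choose a set $S$ of $a$ such cells. The number of pairs consisting of an ambiguous configuration and such a set $S$ is at least
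\[
\beta\binom Jk M^k\Big(\frac{k}{2a}\Big)^a .
\]
Resetting each cell $j\in S$ to $F_j$ gives a \textit{reduced configuration} $(w_1,\dots,w_h)$ with $k-a$ switched cells. The number of reduced configurations is at most
\[
\binom J{k-a}M^{k-a}\le\binom JkM^k\Big(\frac{k}{(J-k)M}\Big)^a .
\]
If each of them arises from at most $X$ pairs, then
\begin{equation}\label{eq:beta}
\beta\le X\Big(\frac{2a}{(J-k)M}\Big)^a\le X\Big(\frac{20\epsilon}{\gamma^2m}\Big)^a .
\end{equation}

Fix a reduced configuration and put $w=w_1\cdots w_h$. The witness of any pair that gives rise to it satisfies
\begin{equation}\label{eq:sum}
\sum_jd_L(w_j,H_j)\le t+a=d-1+s .
\end{equation}
In particular, the integers $\ell_j=|H_j|-|w_j|$ satisfy $\sum_j|\ell_j|\le2t$. Call an index $j<h$ \textit{broken} if $H_j$ does not end in the marker that ends $w_j$. We count the possible witnesses in two cases, and then the pairs with a given witness.

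\textit{Step 2: at least $g$ broken indices.} Let $j$ be broken. Write $w_j=w'v$ and $H_j=H'v$ with $v$ as long as possible. Then $|v|\le2P$, and either $H'$ is empty or the last symbols of $w'$ and $H'$ differ. So $d_L(w_j,H_j)=d_L(w',H')$ can be lowered by deleting the last symbol of $w'$ or by appending the last symbol of $H'$ to $w'$. This edit lies in one of the last $2P+1$ locations of $w_j$.

Make such an edit in $g$ broken cells. The result is one of at most $2^t((2P+1)(q+1))^g$ words, and by \eqref{eq:sum} it is within distance $d-1+s-g$ of $c'$. For each such word, Lemma \ref{lem:ball} allows at most $t(\Lambda m)^{s-g}$ choices of $c'$. The splitting is determined by $(\ell_j)$, which has at most $2^t\binom{3t}{t}$ values. The number of these witnesses is therefore at most
\[
\Lambda^tP^gm^{s-g}\le m^s ,
\]
because $g\ge\epsilon t/2$ and $m$ is large in terms of $\epsilon$.

\textit{Step 3: fewer than $g$ broken indices.} By \eqref{eq:sum} and Lemma \ref{lem:ball}, there are at most $t(\Lambda m)^s\le\Lambda^am^s$ choices of $c'$. Call $j<h$ \textit{irregular} if it is broken or $|\ell_j|>P/2$. There are at most $g+4t/P\le2g$ irregular indices.

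If $j<h$ is not irregular, then $c'$ and $H_1,\dots,H_{j-1}$ determine $H_j$. Indeed, two possibilities would give occurrences of the same marker in $c'$ ending at most $P$ apart, contrary to Lemma \ref{lem:marker}. So the splitting is determined by $c'$, the irregular indices, and the values $\ell_j$ at those indices. The last two can be chosen in at most
\[
\Big(\frac{et}{2g}\Big)^{2g}\,2^{2g}\binom{2t+2g}{2g}\le(\Lambda/\epsilon)^{4g}
\]
ways. Together with Step 2, this gives at most $\Lambda^a\epsilon^{-4g}m^s$ witnesses.

\textit{Step 4: recovering the undone errors.} Fix the witness. A pair is determined by $S$ and the variants $y_j$ for $j\in S$. The set $S_1=\{j:H_j\not\to w_j\}$ is known and is contained in $S$. For $j\in S_1$ we have $d_L(H_j,w_j)\le2/\gamma+1$, so Lemma \ref{lem:mult} leaves at most $2^{2/\gamma+1}$ choices of $y_j$.

Let $S_0=S\setminus S_1$. Resetting only the cells in $S_0$ gives a word $y'$ with $c\to y'$, $c'\to y'$ and $d_L(c,y')=t-|S_0|$. By \eqref{eq:dist}, $|S_0|\le b$. The size $|S_0|=a-|S_1|$ is known. Hence $S_0$ and its variants can be chosen in at most $\binom tgM^b\le\Lambda^a\epsilon^{-g}m^b$ ways.

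Combining the steps gives $X\le\Lambda^a\epsilon^{-5g}m^{s+b}$. Since $5g=a/2$, inequality \eqref{eq:beta} becomes
\[
\beta\le(\Lambda\sqrt\epsilon)^a\,m^{2b+1}.
\]
Choose $\epsilon$ so that $\Lambda\sqrt\epsilon\le1/e$. By \eqref{eq:large}, $\beta\le e^{-5\epsilon t+2\kappa t}\le e^{-\epsilon t}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Implied constants depend only on $q$ and $\rho$.

\textit{Step 1: slots and sites.} We cut $c$ into at most $n+1$ consecutive \textit{slots}. Each slot has a set of \textit{local patterns}, whose \textit{size} is their number of errors. Some slots are \textit{sites}, and each site has a \textit{designated} local pattern of size one.
\begin{itemize}
\item For insertions, each symbol $c[i]$ with the gap before it is a site, and the last gap is a further slot. A local pattern is a word that the channel allows in that gap. The designated pattern inserts a fixed symbol other than $c[i]$.
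\item For $\UDC_t$, the $i$th site consists of the two symbols at the boundary between runs $2i-1$ and $2i$. Every other symbol is a slot by itself. A local pattern deletes any subset of the slot. The designated pattern deletes the first symbol.
\item For $\UBC_t$, the $i$th site is the union of runs $2i-1$ and $2i$, and a leftover run is a further slot. A local pattern deletes a suffix, possibly empty, of each run in the slot. The designated pattern deletes the last symbol of the first run.
\end{itemize}
In every case there are $N\ge\rho n/3$ sites, and each slot has at most $q^\ell$ local patterns of size $\ell$. The unchanged word of a site and the word produced by its designated pattern differ at a position present in both.

Every pattern in $\Omega$ is a choice of local patterns with total size $t$. For $\UBC_t$ this holds because, in a leftmost embedding, a deleted symbol is never directly followed by a retained equal symbol. Conversely, any $t$ local patterns of size one in distinct, pairwise nonadjacent slots form a pattern in $\Omega$. Let $\nu$ be the total number of local patterns of size one. Then $N\le\nu\le q(n+1)$ and $|\Omega|\ge(\nu-3qt)^t/t!$.

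\textit{Step 2: independent slots.} Put $\lambda=t/\nu=\Theta(1/m)$. Let $\mu$ choose the local patterns independently, with probabilities proportional to $\lambda^{\text{size}}$. The channel is $\mu$ conditioned on $\Omega$. If slot $i$ has $\nu_i$ patterns of size one, its normalizing sum is at most $1+\nu_i\lambda+2q^2\lambda^2$. The product of these sums is at most $e^{t+O(t/m)}$. Since $t!\le e\sqrt t\,(t/e)^t$, we get
\begin{equation}\label{eq:mu}
\mu(\Omega)\ge\frac{(\nu-3qt)^t\lambda^t}{t!\,e^{t+O(t/m)}}\ge\frac{e^{-O(t/m)}}{e\sqrt t}.
\end{equation}
Let $E$ be the event that the total size is $t$ and the output is ambiguous. Then $1-f_K(c,C)\le\mu(E)/\mu(\Omega)$.

\textit{Step 3: finding markers.} Condition on the local patterns in all slots that are not sites. Put $M=\lceil1/\lambda\rceil=\Theta(m)$. A \textit{stretch} is an interval of slots containing exactly $M$ sites. All sites of a stretch are unchanged with some probability $\pi\ge(1-q\lambda)^M\ge\pi_0$, where $\pi_0=e^{-4q}$. With probability $\lambda\pi$, a given site receives its designated pattern and the others are unchanged.

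Let $P$ be any integer with $1\le P\le M/4$. We claim that the output of a stretch contains a marker with probability at least $\pi_0/2$. Let $V$ be its output when all sites are unchanged. If $V$ contains a marker, the claim holds. Otherwise apply the designated pattern at any one site after the first $2P$. The result first differs from $V$ at a position present in both and preceded by at least $2P$ symbols. By Lemma \ref{lem:marker} it contains a marker. These outcomes have total probability $(M-2P)\lambda\pi\ge\pi_0/2$.

Form $G=\lfloor N/(3M)\rfloor$ disjoint groups of three consecutive stretches. Then $G=\Omega(t)$ and $G\le t/3$. Call a group \textit{usable} if the outputs of both outer stretches contain markers and the middle stretch is of one of two kinds: all its sites are unchanged, or one site has its designated pattern and the rest are unchanged. A group is usable of each kind with probability at least $\pi_0^3/4$, independently of the other groups.

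By the Chernoff bound there is $\gamma>0$ such that, except with probability $e^{-\Omega(t)}$, there are at least $\gamma t$ usable groups of each kind. We may assume $\gamma m\le M\le m/\gamma$. The constant $\gamma$ depends only on $q$ and $\rho$, and not on $P$. We can therefore take $P$ and $\epsilon$ from Lemma \ref{lem:core}, and then $\kappa$ small enough that $M\ge4P$.

\textit{Step 4: forming a system.} Condition further on the set of usable groups, on the number $k$ of the second kind, and on the patterns at all sites outside the middle stretches of usable groups. This fixes the total size. Suppose that it equals $t$, and that there are $J$ usable groups with $k\ge\gamma t$ and $J-k\ge\gamma t$. The remaining $\binom JkM^k$ outcomes are equally likely.

Take the output in which all remaining sites are unchanged, and cut it after one marker in each outer stretch of each usable group. This gives $h=2J+1\le t$ cells, all but the last ending in a marker. Let the active cells be those containing the middle stretches of usable groups. The $M$ designated patterns in such a stretch give $M$ variants, all ending in the same marker. The variants are distinct, since two of them differ at the earlier of their two sites.

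We have obtained a $(\gamma,P)$-system with a uniformly random configuration. Lemma \ref{lem:core} gives $\mu(E)\le e^{-\Omega(t)}+e^{-\epsilon t}$. By \eqref{eq:large} and \eqref{eq:mu}, $\mu(E)/\mu(\Omega)\le e^{-\kappa d}$ once $\kappa$ is small enough.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:walks}}

\begin{IEEEproof}
Fix five successive scripts, with at most $2s$ edits in total, that take words of length $n$ to words of length $n$. They make at most $s$ deletions and at most $s$ insertions. If the symbol initially at position $i$ survives all five scripts, let $\phi(i)$ be its final position. Call the symbol \textit{fixed} if $\phi(i)=i$, and let $v$ be the number of surviving symbols that are not fixed.

The scripts form a closed walk from $c$ only if $c[i]=c[\phi(i)]$ whenever $\phi(i)$ is defined. Since $\phi$ is increasing, the $v$ nontrivial equations form disjoint paths. They hold with probability $q^{-v}\le2^{-v}$.

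We now count the choices of scripts with a given $v$. The fixed symbols cut every intermediate word into segments, possibly empty. Each segment has the same length at the start and at the end, so an edited segment receives at least two edits. A segment with no edit is empty, since otherwise its symbols would be fixed. Thus at most $s$ segments are edited, and their initial lengths sum to at most $v+s$.

The left ends of the edited segments can be chosen in at most $\sum_{j\le s}\binom{n+1}{j}\le(2en/s)^s$ ways, and their lengths in at most $\binom{v+2s}{s}$ ways. These segments never hold more than $v+2s$ symbols in total. So each script is confined to at most $v+3s$ locations, which are determined by the earlier choices. By \eqref{eq:scripts}, each script has at most $\binom{v+5s}{2s}(q+1)^{2s}$ possibilities. The total number of choices is at most
\[
(A_1n/s)^s(1+v/s)^{11s}\le(22^{11}A_1n/s)^s\,e^{v/2}
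\]
for some $A_1=A_1(q)$, where we used $1+x\le22e^{x/22}$. Multiplying by $2^{-v}$ and summing over $v\ge0$ proves the lemma, since $e^{1/2}<2$.
\end{IEEEproof}

\end{document}
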